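# Exact Pattern Sampling up to the Fourth Power of Frequency in Time Near-Linear in the Number of Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Direct pattern samplers draw an itemset with probability proportional to a product of $c$ frequency factors. For $m$ data records, their published worst-case bounds are of order $m^c$. We show that, for every fixed $c$, an itemset can be drawn exactly by the $c$-th power of its frequency in expected time $\tilde O(d\,m^{\max(1,c/4)})$, where $d$ is the maximal record length. The dependence on $m$ is thus near-linear, and essentially optimal, up to the fourth power. With a larger polynomial in $d$, the same holds for 16 of the 17 distributions proposed by Boley, Moens, and Gärtner. The remaining one has exponent $3/2$, which is optimal under the orthogonal vectors hypothesis. We also show that the exponent must grow with $c$: it is $\Omega(\sqrt c)$ under randomized Gap-ETH and $\Omega(c)$ under an exponential hardness hypothesis for noisy 3-XOR.

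**Keywords:** Local patterns, Perfect sampling, Similarity join, Fine-grained complexity

## 1. INTRODUCTION

This paper studies how much it costs to bias a random pattern strongly towards high frequency. The basic task is to draw an itemset $F$ from the distribution

$$\mathcal F(F)\propto \mathsf{frq}(\mathcal D,F)^c \tag{1}$$

of a dataset $\mathcal D$ with $m$ records. Boley, Moens, and Gärtner [6] found that distributions with three or four factors give markedly better pattern collections than those with one or two, and that the gain levels off at about four. Their sampler is often fast, but its guarantee for Eq. (1) is of order $m^c$. We show that throughout this useful range the worst-case cost is near-linear in $m$.

### 1.1 The Cost of Two-step Sampling

The two-step method [5, 6] first draws $c$ records, weighted by the patterns they share, and then draws one of these patterns. Only the first step is expensive. It was implemented by tabulating all tuples in [5] and by coupling from the past in [6]. A simple rejection argument saves one factor of $m$ for Eq. (1): draw $F$ by frequency and test it against $c-1$ random records. Hashing-based samplers [11] support more general measures, but call a constraint solver and have no polynomial time bound.

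Related sums have been studied elsewhere. For $c=2$, the normalizing constant is the sum of a kernel matrix, and fast approximations of such sums are given in [3]. In general it is a frequency moment of a family of subcubes, a quantity considered in streaming by [4, 20]. These results do not give fast exact samplers for $c\ge3$.

Our starting point is that removing factors from Eq. (1) cannot increase its normalizing constant, when frequencies are replaced by support counts. Hence few short tuples of records have large intersections. A similarity join can use this to list all tuples of large weight in a random subsample. A Markov chain then turns polylogarithmically many such lists into one exact sample.

### 1.2 Outline and Contributions

After fixing notation (Section 2), we reduce exact sampling to listing (Section 3), construct the listing procedure (Section 4), and prove conditional lower bounds (Section 5). Table 1 summarizes the results. Its first three rows contain all 17 distributions of [6].

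| distribution | bound from [5, 6] | this paper | lower bound |
|---|---|---|---|
| $\mathsf{frq}^c$, $\mathsf{area}\cdot\mathsf{frq}^{c-1}$, $\mathsf{rare}\cdot\mathsf{frq}^{c-1}$ for $c\le4$ | $c$ | $1$ | $1$ |
| $\mathsf{dscr}$, $\mathsf{dscr}\cdot\mathsf{frq}$, $\mathsf{dscr}\cdot\mathsf{frq}_+$, $\mathsf{dscr}\cdot\mathsf{frq}_+^2$ | $2,3,3,4$ | $1$ | $1$ |
| $\mathsf{dscr}\cdot\mathsf{frq}^2$ | $4$ | $3/2$ | $3/2$ (orthogonal vectors) |
| $\mathsf{frq}^c$ for $c>4$ | $c$ | $c/4$ | $\Omega(\sqrt c)$ (Gap-ETH), $\Omega(c)$ (noisy XOR) |

**Table 1: Exponent of $m$ in the expected time for one exact sample, including preprocessing. Factors polynomial in $d$ and $\log m$ are ignored. Hypotheses are in parentheses.**

Several ingredients come from earlier work. Recovering heavy terms from subsamples is used for kernel densities in [7]. Subsampling the coordinates of a tuple at different rates underlies the approximate sampler of [9]. Our join adapts the Chosen Path filter [8] and bit sampling [15]. The transition of our chain is conditional importance resampling, as in particle Gibbs [2]. For exactness we use an artificial atom with a Bernoulli factory, as in [17], and a rarely executed brute-force correction, as in [13]. The lower bounds borrow birthday repetition from [18] and the conjunction test from [12].

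## 2. PRELIMINARIES

We write $[c]=\{1,\dots,c\}$, and the weight of a family of objects is the sum of their weights. The number of factors is constant. The notation $\tilde O$ hides powers of $\log(md)$ whose degree may depend on that number. Real arithmetic, including exponentials and logarithms, and drawing a uniform random real have unit cost.

### 2.1 Pattern Distributions

A **dataset** is a bag of at most $m$ **records**, each a set of at most $d$ items from $E$. For a portion $\mathcal D'$ of the dataset, $\mathsf{supp}(\mathcal D',F)$ counts the records that contain $F$, and $\overline{\mathsf{supp}}(\mathcal D',F)$ counts the others. Positive item weights $b$ define the priors $b_\Pi(F)=\prod_{e\in F}b(e)$ and $b_\Sigma(F)=\sum_{e\in F}b(e)$. The framework of [6] consists of the distributions

$$\mathcal F(F)\propto b_\star(F)\prod_{i=1}^c\mathsf{supp}(\mathcal D_i,F)\prod_{j=1}^k\overline{\mathsf{supp}}(\mathcal D'_j,F),\qquad |F|\ge2, \tag{2}$$

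with $\star\in\{\Pi,\Sigma\}$. We assume that $c\ge1$ and that the right-hand side is not identically zero. The measure $\mathsf{area}$ has prior $|F|$, and $\mathsf{rare}$ has multiplicative weights $1-\mathsf{frq}(\{e\})$, with items of weight zero deleted. For labeled data, $\mathsf{frq}_+$ is the frequency in the positive class, and $\mathsf{dscr}$ is its product with the negative frequency in the negative class.

The portions are **equal** if $\mathcal D_1=\dots=\mathcal D_c$ and **nested** if $\mathcal D_1\subseteq\mathcal D_i$ for all $i$. The $\mathcal D'_j$ are unrestricted. Our algorithms cover two cases, with exponent

$$\gamma=\begin{cases}\max(1,c/4)&\text{for equal portions,}\\ c/2&\text{for nested portions and }c\in\{2,3\}.\end{cases} \tag{3}$$

Until Section 4.3 we consider the **plain distribution**, which is proportional to $b_\Pi(F)\prod_i\mathsf{supp}(\mathcal D_i,F)$ on all $F\subseteq E$. For $X\subseteq E$ put

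$$w(X)=\prod_{e\in X}(1+b(e))=\sum_{F\subseteq X}b_\Pi(F).$$

Round $m$ up to $2^\ell\ge4$ and pad each portion to size $m$ with dummy records. For non-empty $I\subseteq[c]$, a partial tuple $\sigma\in[m]^I$ selects one record from each $\mathcal D_i$ with $i\in I$. Its weight $w(\sigma)$ is the weight of their intersection, or zero if one of them is a dummy. Let

$$Z_I=\sum_{\sigma\in[m]^I}w(\sigma)=\sum_F b_\Pi(F)\prod_{i\in I}\mathsf{supp}(\mathcal D_i,F),\qquad Z=Z_{[c]}.$$

Call $I$ **admissible** if $Z_I\le Z$. Supports are integers, so every $I$ is admissible for equal portions, and every $I\ni1$ is admissible for nested portions. In both cases $Z^+=m^c\max_{D\in\mathcal D_1}w(D)$ satisfies $Z^+/m^c\le Z\le Z^+$.

Let $\Omega\subseteq[m]^c$ be the set of tuples of positive weight. **Step 1** draws $\tau\in\Omega$ with probability $w(\tau)/Z$. **Step 2** keeps each item $e$ of its intersection independently with probability $b(e)/(1+b(e))$. Summing over the tuples that contain $F$ shows that the result has the plain distribution.

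### 2.2 Reversible Chains and Bernoulli Factories

We use two published results. The first is Cheeger's inequality for killed chains [16]. Let $P$ be a finite chain that is reversible with respect to a positive measure $\mu$, and let $\Omega$ be a proper subset of its states. Suppose that every $A\subseteq\Omega$ satisfies $\sum_{x\in A,\,x'\notin A}\mu(x)P(x,x')\ge\Phi\mu(A)$. Then all eigenvalues of the restriction of $P$ to $\Omega$ are at most $1-\Phi^2/2$.

The second is a **Bernoulli factory** [14, 21]. Given a coin of unknown bias $p\le1/4$, one can flip a coin of bias exactly $2p$ with $O(1)$ expected flips, uniformly in $p$.

Consider an experiment and an event of probability $p\le1/4$. A **boosted run** flips a coin of bias $2p$. On tails it fails. On heads it repeats the experiment until the event occurs and returns that outcome. Every outcome in the event is thus returned with exactly twice its original probability. The expected number of experiments is $O(1)$.

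## 3. SAMPLING BY LISTING

This section implements Step 1 using a procedure that lists tuples in random subsamples. That procedure affects the running time, but the output distribution does not depend on it.

### 3.1 Markov Chain

Fix a number $U>0$, which serves as a guess for $Z$. A **shape** is a vector $s\in\{1,2,4,\dots,m\}^c$ of subsampling factors, and we put $S=\prod_i s_i$. An **array** $R$ of this shape consists of lists $R_i$ of $m/s_i$ records from $\mathcal D_i$. In a random array, all entries are independent and uniform. Unless it is specified, the shape is uniform among the $(\ell+1)^c$ possibilities.

A **cell** $q$ selects one position in each list and holds the corresponding tuple $R[q]$. A partial cell on $I$ does so for the lists in $I$. For sets, cells, and partial cells alike, we use the scaled weight

$$\omega=S\,w/U,$$

and call an object **heavy** if $\omega\ge1$.

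To **plant** a tuple $\tau$, draw a random array, mark a uniform cell $q^*$, and overwrite its entries with $\tau$. Denote the resulting law by $\mathbb P_\tau$. If $R[q]=\tau$, then $\mathbb P_\tau[R,\,q^*=q]=S\,\mathbb P[R]$. Hence

$$\frac{w(\tau)}U\,\mathbb P_\tau[R,\,q^*=q]=\omega(q)\,\mathbb P[R]. \tag{4}$$

A **lister** is a randomized algorithm that receives $U$ and $R$, but no mark, and returns a set $L$ of cells with their weights. If the array has only one cell, the lister must return it. For $A\subseteq\Omega$, let $L_A$ consist of the listed cells that hold a tuple of $A$. The lister has **overhead** $B$ if, on a random array,

$$\mathbb E\min(\omega(L_A),1)\ge\frac{w(A)}{BU}\qquad\text{for all }U\ge Z\text{ and }A\subseteq\Omega. \tag{5}$$

Algorithm 1 defines a chain on $\Omega$ and one additional state $\bot$.

---
**Algorithm 1** Transition

**Require:** $U>0$, current state $x\in\Omega\cup\{\bot\}$
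**Returns:** next state

1. with probability $1/2$ **return** $x$
2. **draw** a random array $R$, with $x$ planted if $x\ne\bot$
3. run the lister on $U$ and $R$ to obtain $L$
4. **if** $x\neq\bot$ and $q^*\notin L$ **then return** $x$
5. **draw** from $L\cup\{\bot\}$, with weight $\omega(q)$ for a cell $q$ and weight $1$ for $\bot$
6. **return** the tuple held by the drawn cell, or $\bot$
---

**Proposition 1.** *For every $U>0$, the chain is reversible with respect to $\mu(\tau)=w(\tau)/U$ and $\mu(\bot)=1$. If the lister has overhead $B$, there is $K_0=O(B^2\ell+\ell^c)$ such that, for every $U\ge Z$ and every starting tuple, the chain avoids $\bot$ for $K_0$ steps with probability at most $1/4$.*

*Proof.* By Eq. (4), distinct tuples satisfy

$$\mu(\tau)P(\tau,\tau')=\frac12\,\mathbb E\,\frac{\omega(L_{\{\tau\}})\,\omega(L_{\{\tau'\}})}{\omega(L)+1}.$$

The same formula holds for transitions from or to $\bot$, with the corresponding factor replaced by $1$. It is symmetric, which proves reversibility.

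Let $U\ge Z$. The flow out of $A\subseteq\Omega$ is $\frac12\mathbb E[\alpha\beta/(\alpha+\beta)]$, where $\alpha=\omega(L_A)$ and $\beta=\omega(L)-\alpha+1\ge1$. This is at least $\frac14\mathbb E\min(\alpha,1)\ge\mu(A)/(4B)$. By Cheeger's inequality and line 1, the restriction of $P$ to $\Omega$ has its spectrum in $[0,1-1/(32B^2)]$. Apply its $n$-th power to the all-ones vector in $L^2(\mu)$. The probability of avoiding $\bot$ for $n$ steps from $\tau$ is then at most

$$\sqrt{Z/w(\tau)}\,\bigl(1-1/(32B^2)\bigr)^n.$$

If $w(\tau)>U/m^c$, this is at most $1/8$ for some $n=O(B^2\ell)$.

From any other tuple, the one-cell shape leads to $\bot$ with probability at least $1/(4(\ell+1)^c)$ per step. The chain therefore stays among such tuples for $12(\ell+1)^c$ steps with probability at most $e^{-3}<1/8$. Adding the two times and the two error probabilities proves the claim. □

### 3.2 Algorithm

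Put $h=2c\ell+1$, $K=hK_0$, and $\delta=m^{-c}$. Let $\rho_U(\tau)$ be the probability that the chain started at $\tau$ avoids $\bot$ for $K$ steps.

The procedure **Trial**$(U)$ draws $n$ uniformly from $[K]$ and runs $n$ steps from $\bot$. It succeeds if none of the $n$ new states is $\bot$, and then outputs the last one. Reversing the paths shows that, for every $U>0$,

$$\mathbb P[\mathrm{Trial}(U)\text{ outputs }\tau]=\frac{w(\tau)}{KU}\,(1-\rho_U(\tau)). \tag{6}$$

Thus a trial succeeds with probability at most $Z/(KU)$. If $U\ge Z$, it succeeds with probability at least $Z/(2KU)$.

The procedure **Guess** runs $8K$ trials for each of $U=Z^+,Z^+/2,\dots,Z^+/m^c$. It returns the first value at which a trial succeeds, or the last value if none does. One of the values lies in $[Z,2Z)$, and all its trials fail with probability at most $e^{-2}$. Together with a union bound over the large values, this gives

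$$\mathbb P[\mathrm{Guess}<Z]\le\frac14,\qquad \mathbb P[\mathrm{Guess}>32hZ]\le\frac1{2h}. \tag{7}$$

It remains to supply the mass lost through $\rho_U$ in Eq. (6). If $U$ is the maximum of $h$ guesses, such a loss requires $h$ unlikely events in succession. Either all guesses are too small, or $U\ge Z$ and the chain avoids $\bot$ during $h$ blocks of $K_0$ steps. Boosting magnifies both possibilities by $2^h$. The correction can therefore be confined to a branch so rare that enumerating all tuples is affordable there.

---
**Algorithm 2** Exact Step 1

**Require:** a lister with overhead $B$
**Returns:** a tuple $\tau$ with probability $w(\tau)/Z$

**Repeat** the following round until a tuple is returned.

1. With probability $1-\delta$: let $U$ be the maximum of $h$ guesses, run Trial$(U)$, and **return** its output if it succeeds.
2. With the remaining probability $\delta$: compute $Z$ and **draw** $\tau$ with probability $w(\tau)/Z$ by enumeration. Choose one of two tests by a fair coin.
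   - (a) Make $h$ boosted runs of Guess for the event "less than $Z$". If none fails, let $U$ be their maximum and run $K$ steps from $\tau$. Pass if $\bot$ is avoided.
   - (b) Let $U$ be the maximum of $h$ guesses. If $U\ge Z$, run $h$ consecutive blocks of $K_0$ steps from $\tau$, each boosted for the event "$\bot$ is avoided". Pass if $U\ge Z$ and no block fails.

   If the test is passed, **return** $\tau$ with probability $2^{1-h}(1-\delta)Z/(\delta KU)$.
---

**Proposition 2.** *Given a lister with overhead $B\ge1$ and worst-case time $T\ge dm$, Algorithm 2 implements Step 1 exactly in expected time $T\cdot\mathrm{poly}(B,\ell)$.*

*Proof.* The boosted runs are legitimate by Eq. (7) and Proposition 1. The final acceptance probability is at most one, because $2^{1-h}=m^{-2c}$ and $Z/U\le m^c$.

In the following, $U$ is the maximum of $h$ ordinary guesses. By Eq. (6), line 1 returns $\tau$ with probability

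$$(1-\delta)\,w(\tau)\,\mathbb E\,\frac{1-\rho_U(\tau)}{KU}.$$

Test (a) is passed with a given value $u<Z$ with probability $2^h\,\mathbb P[U=u]\,\rho_u(\tau)$. The same expression holds for test (b) and $u\ge Z$. So line 2 returns $\tau$ with probability

$$\delta\,\frac{w(\tau)}Z\,\frac{2^h}2\;\mathbb E\left[\rho_U(\tau)\frac{2^{1-h}(1-\delta)Z}{\delta KU}\right]=(1-\delta)\,w(\tau)\,\mathbb E\,\frac{\rho_U(\tau)}{KU}.$$

The sum is $w(\tau)$ times the constant $(1-\delta)\,\mathbb E[1/(KU)]$, which proves exactness.

By Eq. (7), $U\le32hZ$ with probability at least $1/2$. Hence a round succeeds with probability $\Omega(1/(hK))$. It uses $O(h\ell K^2)$ transitions in expectation, and enumeration adds $\delta\cdot O(dm^c)=O(d)$ to its expected time. Wald's identity gives the bound. □

### 3.3 Balanced Arrays

Condition (5) concerns all sets of tuples, including very unlikely ones. We now show that it suffices for the lister to work on arrays with suitably bounded weight sums.

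For a shape $s$, put $y_i=\log_m s_i$, $y(I)=\sum_{i\in I}y_i$, and $Y=y([c])$. Let $H=\{i: y_i>\min_jy_j\}$. Consider a marked array and sets $J\subseteq I\setminus H$. Let $C(I,J)$ consist of the partial cells on $I$ that agree with $q^*$ in all coordinates of $J$ and in no other coordinate of $I\setminus H$. For fixed $I$ these classes partition the partial cells, and

$$|C(I,J)|\le m^{|I\setminus J|-y(I\setminus J)}. \tag{8}$$

The marked array is **balanced** if, for all admissible $I$ and all $J\subseteq I\setminus H$,

$$\omega(C(I,J))\le 4\cdot12^c\,m^{Y-y(I\setminus J)}. \tag{9}$$

**Proposition 3.** *Suppose that, whenever $U\ge Z$ and a marked array is balanced with $q^*$ heavy, the lister returns $q^*$ with probability at least $1/2$. Then it has overhead $O(\ell^{2c+1})$.*

*Proof.* Split $A$ into the tuples of weight at most $U/m^c$ and $c\ell$ classes with weights in $(W/2,W]$, for $W=U,U/2,\dots,2U/m^c$. The left-hand side of Eq. (5) is monotone in $A$. At the cost of a factor $c\ell+1$, we may therefore assume that $A$ is a single class. At the cost of another factor $(\ell+1)^c$, we may choose the shape. For the first class, the one-cell shape gives expectation exactly $w(A)/U$. Consider any other class, and note that $|A|\le2U/W$.

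*Pruning.* Arrange $A$ in a prefix tree. For $i=c,\dots,1$, group the nodes of depth $i-1$ by their number of remaining children, rounded up to a power of two. Keep only the group with the most tuples below it, and call its power of two $r_i$. The remaining set $A'$ satisfies

$$|A'|\ge|A|/(\ell+1)^c,\qquad |A'|\ge2^{-c}\prod_i r_i.$$

Moreover, at most $\prod_{i\notin J}r_i$ tuples of $A'$ have prescribed entries on a set $J$, since each prefix of length $i-1$ has at most $r_i$ continuations.

*The shape.* Let $s_i=\max(r_i,r)$, where $r$ is the least power of two for which $SW/2\ge U$. Such an $r\le m$ exists, and all tuples of $A'$ are then heavy. We also have $SW/U\le2^{c+1}$. For $r=1$ this follows from $S\le2^c|A|$, and otherwise from the minimality of $r$. Finally, $s_i=r_i$ for $i\in H$.

*Balance.* Plant a uniformly random tuple of $A'$. There are at most $\prod_{i\in I\setminus J'}(m/s_i)$ partial cells on $I$ that agree with $q^*$ precisely on $J'\subseteq I$. Each holds a given partial tuple with probability at most $2^c\,m^{-|I\setminus J'|}\prod_{i\in J'}r_i^{-1}$. For admissible $I$ and $J=J'\setminus H$, their expected total scaled weight is thus at most

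$$2^c\,\frac{SZ_I}U\prod_{i\in J'}r_i^{-1}\prod_{i\in I\setminus J'}s_i^{-1}\le2^c\,m^{Y-y(I\setminus J)}.$$

Each $J$ arises from at most $2^c$ sets $J'$, and there are at most $3^c$ pairs $(I,J)$. By Markov's inequality, the array is balanced with probability at least $3/4$.

*Competing cells.* Among the cells that agree with $q^*$ precisely on $J'$, the expected number holding a tuple of $A'$ is at most $\prod_{i\notin J'}r_i/s_i\le1$. With probability at least $3/4$, at most $2^{c+2}$ cells therefore hold tuples of $A'$.

Consequently, with probability at least $1/4$ we have both $q^*\in L$ and $\omega(L_{A'})\le2^{2c+3}$. For the chosen shape, Eq. (4) gives

$$\mathbb E\min(\omega(L_{A'}),1)=\sum_{\tau\in A'}\frac{w(\tau)}U\,\mathbb E_\tau\left[\frac{\mathbf 1\{q^*\in L\}}{\max(1,\omega(L_{A'}))}\right]\ge\frac{W|A'|}{2^{2c+6}\,U}.$$

Since $W|A'|\ge w(A)/(\ell+1)^c$, the claim follows. □

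## 4. FAST LISTING

Every prefix of a heavy cell is heavy. We can therefore build heavy cells one coordinate at a time, each extension being a similarity join.

### 4.1 Join Algorithm

Let $\mathcal A$ and $\mathcal B$ be lists of at most $m^c$ sets, each set having size at most $d$ and $1\le\omega\le m^c$. We look for the **heavy pairs**, those with $\omega(A\cap B)\ge1$. Put

$$a(e)=\ln(1+b(e)),\quad \Delta=\ln m^c,\quad \Lambda=\Delta(\Delta+6),\quad g=\lceil\Lambda^2\rceil,\quad \eta=t/g,$$

where $t\in[0,1]$ is a parameter. Write $a(X)=\sum_{e\in X}a(e)$. The **distance** of two sets is the $a$-weight of their symmetric difference. One run of the join has three parts.

1. Select each item $e$ independently with probability $1-e^{-a(e)/\Delta}$. Group the input sets by the selected items they contain. In each group choose any member $O$, and discard the members at distance more than $\Lambda$ from it.
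2. For each group grow a random tree of depth $g$. With $\kappa=e^{1/g}\omega(O)^\eta$, a node has a Poisson number of unlabeled children of mean $\kappa$. For each $e\notin O$, it also has a Poisson number of children labeled $e$, of mean $\kappa\eta a(e)$. Each child receives a test set. This contains its label, if any, and each $e\in O$ with probability $1-e^{-\eta a(e)}$. All choices are independent.
3. A set **reaches** a node if it contains all test sets on the path to that node. At each node of depth $g$, examine all pairs in $\mathcal A\times\mathcal B$ of members that reach it, and report the heavy ones.

**Proposition 4.** *With $O(g)$ independent runs, each heavy pair is reported with probability at least $1-1/(4c)$. The expected time is*

$$\tilde O(d)\cdot\Bigl(\sum_{A\in\mathcal A}\omega(A)^t+\sum_{B\in\mathcal B}\omega(B)^t+\sum_{A\in\mathcal A,\,B\in\mathcal B}\omega(A\cap B)^t\Bigr). \tag{10}$$

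*Proof.* Two sets at distance $z$ share a group with probability $e^{-z/\Delta}$. The sets of a heavy pair $(A,B)$ have distance at most $2\Delta$. The probability that $A$ shares its group with any set at distance more than $\Delta(\Delta+4)$ is at most $2e^{-4}$. By the triangle inequality, $A$ and $B$ are therefore retained in one group with probability at least $e^{-2}-2e^{-4}>1/12$.

The nodes reached by any set $X$ form a Galton–Watson tree with Poisson offspring of mean

$$\lambda(X)=\kappa\,e^{-\eta a(O\setminus X)}(1+z)=e^{1/g}\,\omega(X)^\eta\,(1+z)e^{-z},\qquad z=\eta\, a(X\setminus O).$$

If $X$ is contained in a retained member, then $z^2\le\Lambda^2/g^2\le1/g$. Since $e^{-z^2/2}\le(1+z)e^{-z}\le1$, we obtain

$$\omega(X)^\eta\le\lambda(X)\le e^{1/g}\,\omega(X)^\eta.$$

For a heavy pair, $\lambda(A\cap B)\ge1$. The probability $p_i$ that $A\cap B$ reaches depth $i$ then satisfies $p_{i+1}\ge1-e^{-p_i}\ge p_i/(1+p_i)$, so $p_g\ge1/(g+1)$. One run reports the pair with probability at least $1/(12(g+1))$, and repetition gives the first claim.

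For the time bound, expand only nodes that some member reaches. At such a node, index these members by their items, and generate only the children that are unlabeled or whose label occurs in the index. A member has to be tested against $\kappa(1+z)=O(1)$ children in expectation. Drawing a test set and performing a test each take time $\tilde O(d)$. As $\omega(X)\ge1$, a member $X$ reaches at most $e(g+1)\,\omega(X)^t$ nodes in expectation. This accounts for the first two sums, which also cover the grouping. A pair is examined at no more than $\lambda(A\cap B)^g\le e\,\omega(A\cap B)^t$ nodes in expectation, which accounts for the third. □

### 4.2 Time Complexity

For equal portions, reorder the coordinates so that $y_1\ge\dots\ge y_c$, and put $Y_i=y_1+\dots+y_i$. For $1\le j<c$, let $x_j$ be the largest $x\in[0,1]$ with

$$x\cdot\min(i,Y)\le Y_i\qquad\text{for all integers } i\text{ with }\min(j,|H|)\le i\le j. \tag{11}$$

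---
**Algorithm 3** Lister for Equal Portions

**Require:** $U>0$, an array $R$, a time limit $T$
**Returns:** a set of cells, which is empty if the time limit is reached

1. **if** $R$ has one cell **then return** it
2. $P_1\leftarrow$ the heavy entries of $R_1$
3. **for** $j=1,\dots,c-1$: join $P_j$ with the heavy entries of $R_{j+1}$, using $t=1-x_j$, and let $P_{j+1}$ be the set of reported partial cells
4. **return** $P_c$
---

In the join, a partial cell is represented by the intersection of its records. For nested portions we keep coordinate 1 first, sort the others by decreasing $y_i$, and replace the join by examining all pairs.

**Proposition 5.** *In both cases of Eq. (3), a time limit $T=\tilde O(d\,m^\gamma)$ gives a lister that satisfies the assumption of Proposition 3.*

*Proof.* Let $U\ge Z$, and fix a balanced array with $q^*$ heavy. For equal portions all sets involved have $\omega\le SZ/U\le m^Y\le m^c$, so Proposition 4 applies. Without a time limit, all prefixes of $q^*$ are found with probability at least $3/4$. For nested portions they are always found. By Markov's inequality, it suffices to bound the expected time without a limit by $\tilde O(dm^\gamma)$.

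*Equal portions.* Fix $j$, and write $x=x_j$, $t=1-x$, and $y=y_{j+1}$. Every $i$ in the range of Eq. (11) has $y_{i+1}=y$ and $Y_i\ge iy$. In particular, $x\ge y$. We first show that each sum in Eq. (10) is $O(m^C)$, where

$$C=(1-x)Y+x-y.$$

We use Hölder's inequality in the form $\sum_{u=1}^n\omega_u^t\le n^x(\sum_u\omega_u)^{1-x}$.

Consider the part of $P_j$ in one class $C([j],J)$, and put $i=j-|J|$. This $i$ is in the range of Eq. (11), and $y([j]\setminus J)=Y_i$. By Eqs. (8) and (9), the class has at most $m^{i-Y_i}$ members and scaled weight $O(m^{Y-Y_i})$. Hence it has $O(m^{p_i})$ heavy members, where $p_i=\min(i,Y)-Y_i$. Their contribution to the first sum has exponent

$$xp_i+(1-x)(Y-Y_i)\le(1-x)Y\le C, \tag{12}$$

where the first inequality is Eq. (11).

The unmarked entries of $R_{j+1}$ number at most $m^{1-y}$ and have scaled weight $O(m^{Y-y})$. They contribute $O(m^C)$ to the second sum. The marked entry contributes at most $m^{(1-x)Y}$.

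In the third sum, the pairs that use the marked entry of $R_{j+1}$ contribute no more than the first sum. The other pairs arising from $C([j],J)$ lie in $C([j+1],J)$. They number $O(m^{p_i+1-y})$ and have scaled weight $O(m^{Y-Y_i-y})$. Their exponent is the left-hand side of Eq. (12) plus $x-y$, and so is at most $C$.

It remains to show that $C\le\max(1,c/4)$. This is clear if $x=1$. Otherwise Eq. (11) is an equality for some $i\ge1$. Put $r=c-i\ge1$, $V=Y-Y_i$, and $p=p_i$. Then

$$Y_i\le ix,\qquad p\le V\le ry,\qquad (1-x)Y_i=xp,\qquad p\le(1-x)i.$$

If $(1-x)r\ge1$, then $y\le x$ gives

$$C\le(1-x)ix+x+\bigl((1-x)r-1\bigr)y\le c\,x(1-x)\le c/4.$$

If $(1-x)r<1$, we use first $y\ge V/r$ and then $V\ge p$:

$$C\le x+xp-\Bigl(\frac1r-(1-x)\Bigr)V\le x+\frac{r-1}r\,p\le x+(1-x)\,\frac{i(r-1)}r.$$

The last expression is affine in $x\in[1-1/r,1]$. Its values at the endpoints are $c(r-1)/r^2\le c/4$ and $1$.

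*Nested portions.* The sets $\{1\}$ and $\{1,2\}$ are admissible. For $c=2$, the list $R_1$ has $O(m^{y_2})$ heavy entries, so $O(m)$ pairs are examined.

For $c=3$, it has $O(m^{\min(1,\,y_2+y_3)})$ heavy entries. Since $y_3\le y_2$, the number of examined pairs has exponent at most $\min(2-y_2,1+y_2)\le3/2$. Put $z=\min_iy_i$. The number of heavy pairs in $C(\{1,2\},J)$ is $O(m^{y_3})$ for $J=\emptyset$, is $O(m^{\min(1-z,\,y_3+z)})$ for $|J|=1$, and is at most one for $|J|=2$. Each is compared with at most $m^{1-y_3}$ entries. The resulting exponents are at most $1$, $\min(2-2z,1+z)\le4/3$, and $1$. □

Propositions 2, 3, and 5, followed by Step 2, give the main result. The space bound holds because each call of the lister is limited in time, and the enumeration in Algorithm 2 needs no table.

**Theorem 1.** *Fix $c$. For equal portions, and for nested portions with $c\in\{2,3\}$, the plain distribution can be sampled exactly in expected time and space $\tilde O(d\,m^\gamma)$, with $\gamma$ as in Eq. (3).*

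### 4.3 General Distributions

Negative factors, additive priors, and the restriction $|F|\ge2$ can all be described by a few items of the pattern. They therefore do not affect the exponent of $m$.

**Theorem 2.** *Fix $c$ and $k$. Under the assumptions of Theorem 1 on the portions, every distribution (2) can be sampled exactly in expected time $\tilde O(d^{1+(k+2)(\gamma+1)}m^\gamma)$. For $\mathsf{frq}^c$ and $\mathsf{area}\cdot\mathsf{frq}^{c-1}$, expected time $\tilde O(d\,m^{\max(1,c/4)})$ suffices.*

*Proof.* For a multiplicative prior put $\beta=b$ and $f=1$. For an additive prior put $\beta=1$ and $f=b$. Write the weight in Eq. (2) as $\varphi(F)\,\beta_\Pi(F)\prod_i\mathsf{supp}(\mathcal D_i,F)$, with $\varphi(F)=0$ for $|F|<2$. A **witness** is a sequence of items $u=(e,e',e_1,\dots,e_k)$ with $e\ne e'$. Its weight is

$$\psi(u)=f(e)\prod_j\overline{\mathsf{supp}}(\mathcal D_j',\{e_j\}).$$

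Let $\Psi(F)$ be the total weight of the witnesses within $F$. The negative support of $F$ lies between the maximum and the sum of the negative supports of its items. Hence, for $|F|\le d$,

$$\varphi(F)\le\Psi(F)\le d^{k+2}\varphi(F).$$

It suffices to sample with $\Psi$ in place of $\varphi$ and to accept with probability $\varphi(F)/\Psi(F)$. This takes at most $d^{k+2}$ attempts in expectation.

Consider each witness $u$ of positive weight that occurs in a record of $\mathcal D_1$, and let $X_u$ be its set of items. For each $D\in\mathcal D_i$ with $D\supseteq X_u$, put the record

$$\{z_u\}\cup\{(u,e):e\in D\setminus X_u\}$$

into a new $i$-th portion. The new portions have at most $m'=md^{k+2}$ records of length at most $d$, and they remain equal or nested. Give $(u,e)$ weight $\beta(e)$, and give the new item $z_u$ weight $M\psi(u)\beta_\Pi(X_u)$.

In the new plain distribution, the supported patterns containing $z_u$ correspond to the patterns $F\supseteq X_u$. They have weight $M\psi(u)\beta_\Pi(F)\prod_i\mathsf{supp}(\mathcal D_i,F)$. The patterns without any $z_u$ have total weight at most $m'^c\max_D\prod_{e\in D}(1+\beta(e))$. Choose $M$ so that every $z_u$ has at least this weight. A sample from Theorem 1 then contains some $z_u$ with probability at least $1/2$. Conditioned on this, it yields $F$ with the required distribution. This proves the first claim.

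For the second, let $d$ be the actual maximal record length. If $d=O(\log m)$, the first claim suffices. Otherwise we may assume that $d\ge8$ and $2^{0.18d}\ge2m^{c+1}$. With $b=1$ we have $Z\ge2^d$, whereas the patterns of size below $d/4$ have total weight at most $m^{c+1}2^{0.82d}\le Z/2$. Draw from the plain distribution and reject if $|F|<2$. For area, accept the remaining patterns with probability $|F|/d$. A constant expected number of attempts suffices. □

This proves all upper bounds in Table 1.

## 5. LOWER BOUNDS

The exponent of $m$ cannot be less than one, since a sampler may have to locate the only non-empty record. For stronger bounds we use the following hypotheses. Each concerns randomized algorithms in the machine model of the sampler.

**Gap-ETH** [10, 19]. There are $\eta,\delta>0$ such that time $2^{\delta M}$ does not suffice to distinguish satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\eta M$ clauses.

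**Noisy XOR**, an exponential version of the assumptions in [1, 12]. Consider $\Delta n$ parity equations on independent uniform triples of $n$ variables. In the null case, the right-hand sides are uniform. In the planted case, each agrees with a hidden uniform assignment independently with probability $0.9$. For every constant $\Delta$ there is $\delta>0$ such that time $2^{\delta n}$ does not suffice to distinguish the cases with advantage $1/2$.

**Orthogonal vectors**, which follows from the strong exponential time hypothesis [22]. Given two families of $n$ subsets of $[D]$, one must decide whether a set of the first is contained in a set of the second. For no $\varepsilon>0$ is this possible in time $n^{2-\varepsilon}\mathrm{poly}(D)$.

The bounds hold even for samplers with total variation error $1/4$. Expected time bounds are turned into worst-case bounds by stopping after a large constant multiple.

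### 5.1 Many Factors

Both reductions use one construction. Let $V$ have $N$ elements, and let $T\subseteq V$ be a random set with $\mathbb P[T=\emptyset]\ge p$. Fix an integer $g\ge1$. Draw $m=\lceil8N/p\rceil$ independent copies $T_i$ and form the records $(V\setminus T_i)\times[g]$. For a pattern $F$, let $X(F)$ be the set of elements of $V$ that have no copy in $F$. Put

$$a=\ln(2^g-1),\qquad \Gamma(X)=e^{-a|X|}\,\mathbb P[T\subseteq X]^c.$$

**Proposition 6.** *Fix $X^*\subseteq V$ with $|X^*|\le N-2$. With probability $1-o(1)$ as $N\to\infty$, a pattern drawn from this dataset by $\mathsf{frq}^c$ satisfies $\Gamma(X(F))>4^{-N}\Gamma(X^*)$.*

*Proof.* The support of $F$ is the number of $T_i$ contained in $X(F)$. For each $X$ the expected number of $T_i\subseteq X$ is at least $8N$. By Chernoff's bound, all these numbers are within a factor two of their expectations, except with probability $2^{N+1}e^{-N}$.

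There are $(2^g-1)^{N-|X|}$ patterns with $X(F)=X$. Their total weight is thus proportional to $\Gamma(X)$, up to a factor $2^c$ in either direction. Excluding $|F|<2$ only lowers weights and does not affect $X^*$. Hence the sets with $\Gamma(X)\le4^{-N}\Gamma(X^*)$ have total probability at most $4^c2^{-N}$. □

**Theorem 3.** *Suppose that, for each fixed $c$, the distribution $\mathsf{frq}^c$ can be sampled within total variation distance $1/4$ in expected time $\mathrm{poly}(d)\,m^{\alpha(c)}$, where the polynomial may depend on $c$. Then $\alpha(c)=\Omega(\sqrt c)$ under Gap-ETH, and $\alpha(c)=\Omega(c)$ under the noisy XOR hypothesis.*

*Proof.* *Gap-ETH.* Given a formula with three literal occurrences per clause, form the usual graph on its $N=3M$ occurrences. Two occurrences are adjacent if they share a clause or contradict each other. A maximum independent set $X^*$ has as many elements as there are simultaneously satisfiable clauses.

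Put $\kappa_0=6/\eta$ and $\varepsilon=\sqrt{(2\kappa_0+4)/c}$, and let $c$ be large. Let $T_0$ contain each vertex independently with probability $\varepsilon$. Let $T$ be $T_0$ conditioned on being an independent set. We may take $p=(1-\varepsilon)^N$, and rejection produces $T$ in at most $1/p$ expected attempts.

Choose $g$ so that $\kappa=-c\ln(1-\varepsilon)-a$ lies in $[\kappa_0,\kappa_0+2]$. This is possible for large $c$, because the values of $a$ start at zero and have gaps below two. Up to a common factor,

$$\Gamma(X)=e^{\kappa|X|}\,\mathbb P[T_0\cap X\text{ is an independent set}]^c.$$

Take a maximal matching within $X$, of size $\nu$. The unmatched vertices of $X$ form an independent set $I(X)$ of size $|X|-2\nu$. Since $c\varepsilon^2\ge2\kappa$,

$$\Gamma(X)\le e^{\kappa|X|}(1-\varepsilon^2)^{c\nu}\le e^{\kappa|I(X)|},\qquad \Gamma(X^*)=e^{\kappa|X^*|}.$$

By Proposition 6, with probability $3/4-o(1)$ the sampler yields an independent set of size more than $|X^*|-N\ln4/\kappa_0>|X^*|-\eta M$. This distinguishes the two cases. The total expected time is $\mathrm{poly}(N)\,p^{-\max(2,\alpha(c))}$, and $1/p=2^{O(M/\sqrt c)}$. Hence $\alpha(c)=\Omega(\sqrt c)$.

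*Noisy XOR.* Take $\xi=10^{-3}$ and $\Delta=10^6$, and let $V$ be the set of $N=2n$ literals. A test picks a uniform equation and one of the four bit triples of the correct parity uniformly, and consists of the corresponding literals. Let $f(X)$ be the probability that a test lies in $X$, and write $u=|X|/N$.

In the null case, $f(X)$ is an average of $\Delta n$ independent variables in $[0,1]$ with mean $u^3$. By Hoeffding's inequality, except with probability $4^ne^{-2n}$,

$$f(X)\le u^3+\xi\qquad\text{for all }X. \tag{13}$$

In the planted case, the set $X^*$ of true literals has $u=1/2$, and $f(X^*)\ge0.22$ with probability $1-o(1)$.

Take $g=60$ and $q=\lceil aN/(6c)\rceil$. Let $T$ be the union of $q$ independent tests, each replaced by $\emptyset$ with probability $\xi/(1+\xi)$. We may take $p=1001^{-q}$. Up to a common factor, and up to factors bounded in terms of $c$,

$$\Gamma(X)=\bigl((f(X)+\xi)\,e^{-6u}\bigr)^{aN/6}.$$

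If $X$ satisfies the inequality in Eq. (13), the base is at most $e^{-3}/8+2\xi<0.0083$. For $X^*$ it is at least $0.221e^{-3}>0.011$. Moreover, $(0.0083/0.011)^{a/6}<1/5$. By Proposition 6, in the planted case the sampler yields a violation of Eq. (13) with probability $3/4-o(1)$. This distinguishes the cases. As $m=O(N)\,2^{O(N/c)}$, we get $\alpha(c)=\Omega(c)$. □

### 5.2 Mixed Portions

The exceptional entry of Table 1 arises because the negative records contribute to the support but need not carry any weight on their own.

**Theorem 4.** *Under the orthogonal vectors hypothesis, for no $\varepsilon>0$ can $\mathsf{dscr}\cdot\mathsf{frq}^2$ be sampled within total variation distance $1/4$ in expected time $\mathrm{poly}(d)\,m^{3/2-\varepsilon}$.*

*Proof.* Assume that $\varepsilon\le1/2$ and $n=r^2$. Make the sets of the first family distinct. Pad them to a common size $D\ge2$, using at most $D$ new elements that are added to every set of the second family. Split the second family into $r$ groups of $r$ sets, and build one dataset for each group.

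The positive records are the sets of the first family. The negative records are $2r$ copies of each set of the group, together with $2r^2$ empty records. We may take $m=5r^2$. Replace each element by $g=O(\log(Dm))$ copies, where $2^g-1\ge2Dm^5$. The negative support of any non-empty pattern in the negative class lies in $[2r^2,4r^2]$.

Call a pattern *full* for a positive record if it lies in that record and contains a copy of each of its $D$ elements. Each positive record has $Q=(2^g-1)^D$ full patterns, and no other positive record contains any of them. We compare three total weights.

- If a positive record is contained in a set of the group, its full patterns have weight at least $Q(2r)^2\cdot2r^2=8r^4Q$.
- The full patterns of the positive records contained in no such set have weight at most $r^2Q\cdot4r^2=4r^4Q$.
- A positive record has $2^{gD}-Q\le2DQ/(2^g-1)\le Q/m^5$ further subsets, each of weight at most $m^4$. Over all positive records, these have weight at most $Q$.

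If the group has a containment, an exact sample exhibits one with probability at least $8/13$. The approximate sampler does so with probability more than $1/3$, and the containment can be verified in time $m\,\mathrm{poly}(d)$. A constant number of samples per group thus solves the instance in time $r\,m^{3/2-\varepsilon}\mathrm{poly}(D,\log n)=n^{2-\varepsilon}\mathrm{poly}(D,\log n)$. This contradicts the hypothesis. □

## 6. DISCUSSION

Up to the fourth power, strengthening the frequency bias does not change the exponent of $m$. Under the orthogonal vectors hypothesis, this exponent is now determined for each of the 17 distributions of [6]. Under Gap-ETH, no fixed exponent serves all powers of frequency, and under the noisy XOR hypothesis the best exponent is $\Theta(c)$.

The results are asymptotic. The hidden powers of $\log m$ are large, and we make no claim that the algorithm as analyzed outperforms coupling from the past on benchmark data. The time bounds apply to each sampled pattern. For $\gamma>1$, the space bound is also super-linear in $m$, unlike that of [6].

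We do not claim that the slope $1/4$ is optimal, and we do not know the first power for which near-linear time becomes impossible. It also remains open whether Gap-ETH alone forces a linear exponent. Finally, Section 3 needs only tuple weights, a coarse bound on their sum, and a lister, so it may be useful for other pattern languages that admit a fast similarity join.
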